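# Uniqueness and regularity of Lagrange multipliers in the dual of $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrange multipliers for constraints posed in $L^\infty$ are finitely additive measures and may have a singular part. This paper asks whether a multiplier with a nonzero singular part can be unique. The answer is negative for all problems whose data satisfy a mild measurability assumption, and no constraint qualification is needed. More precisely, such a multiplier is accompanied by $2^{\mathfrak c}$ multipliers with the same regular part and with pairwise disjoint singular parts of the same norm. As a consequence, in $\ell^\infty$, uniqueness alone implies the Robinson–Zowe–Kurcyusz constraint qualification and norm stability of the multiplier. For box constraints in $L^\infty$, the strict Robinson–Zowe–Kurcyusz condition is shown to be equivalent to its tangential version, in contrast to the situation in $L^2$ and in spaces of continuous functions. Examples mark the limits of the results.

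## 1. Introduction

Consider the optimization problem
$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\in K,\tag{P}$$
where $X$ and $Y$ are real Banach spaces, $f\colon X\to\mathbb R$ and $g\colon X\to Y$ are of class $C^1$, and $K\subset Y$ is closed and convex. We fix a feasible point $\bar x$ and write $\bar y:=g(\bar x)$ and $A:=g'(\bar x)$. For perturbations $\xi\in X^\star$ and $\upsilon\in Y$, let
$$\Upsilon(\xi,\upsilon):=\{\lambda\in\mathcal N_K(\bar y+\upsilon)\mid f'(\bar x)+A^\star\lambda=\xi\}.$$
Then $\Lambda:=\Upsilon(0,0)$ is the set of Lagrange multipliers at $\bar x$.

Given $\bar\lambda\in\Lambda$, Mehlitz and Wachsmuth [16] compare four conditions which force $\Lambda=\{\bar\lambda\}$. Three of them are the strict Robinson–Zowe–Kurcyusz condition and its tangential and dense versions,
$$Y=AX-\mathcal R_K(\bar y)\cap\bar\lambda^\perp,\tag{sRZKC}$$
$$Y=AX-\mathcal T_K(\bar y)\cap\bar\lambda^\perp,\tag{tRZKC}$$
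$$Y=\operatorname{cl}\bigl(AX-\mathcal T_K(\bar y)\cap\bar\lambda^\perp\bigr).\tag{dRZKC}$$
The fourth is isolated calmness (IC), which requires $\|\lambda-\bar\lambda\|\le c(\|\xi\|+\|\upsilon\|)$ for all small $(\xi,\upsilon)$ and all $\lambda\in\Upsilon(\xi,\upsilon)$ near $\bar\lambda$. By [16, Theorem 5.1], (IC) implies the constraint qualification
$$Y=AX-\mathcal R_K(\bar y).\tag{RZKCQ}$$
The four conditions coincide if $Y$ is finite dimensional and $K$ is polyhedric [16, Corollary 5.8]. For box constraints in $L^2$ or $C([-1,1])$, however, (tRZKC) does not imply (sRZKC) [16, Examples 4.2, 5.3, and 5.7].

Many problems in optimal control, stochastic programming, and economics are posed in $Y=L^\infty$ or $Y=\ell^\infty$. In these spaces, *regularity* matters as much as uniqueness and stability. Each multiplier splits into an integrable function $\lambda_r$ and a singular functional $\lambda_s$, and one wants $\lambda_s=0$. The usual regularity theorems derive this from the structure of the constraints, see, e.g., [5, 8, 19, 20]. We ask a different question: *does uniqueness by itself force regularity?*

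We give a positive answer under a measurability assumption (S), stated in Section 2. It holds, for instance, if $K$ is a weak-$\star$ Borel set and either $X$ is separable or $X=L^\infty$ with weak-$\star$ continuous derivatives. Our first main result, Theorem 4.1, shows that a nonzero singular part can be moved in $2^{\mathfrak c}$ pairwise disjoint ways without leaving $\Lambda$, while its norm and the regular part stay fixed. Here $\mathfrak c$ is the cardinality of $\mathbb R$. This yields the sharp estimate
$$\|\lambda_s\|\le\tfrac12\operatorname{diam}\Lambda\qquad\text{for all }\lambda\in\Lambda.\tag{1.1}$$

Our second main result, Theorem 5.1, uses the same mechanism to close gaps between the conditions above. For box constraints in $L^\infty$, (tRZKC) is equivalent to (sRZKC). For polyhedric sets in $\ell^\infty$, so is (dRZKC). In $\ell^\infty$, uniqueness can also replace (IC) in [16, Theorem 5.1], and Gauvin's characterization of bounded multiplier sets [10] holds as in finite dimensions.

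The closest earlier results lie outside optimization. Christensen [4] proved that a weak-$\star$ Borel functional on $L^\infty$ is regular. This was extended to other dual spaces in [11, 18], and Delbaen [6] obtained regularity of Gâteaux derivatives of monetary utility functions with the Fatou property. These results concern a single functional, and the bare implication from uniqueness to regularity could be reduced to Christensen's theorem by means of Lemma 3.1 below. For particular sets of functionals, the cardinality $2^{\mathfrak c}$ appears in the work of Chou [3] and Granirer [12] on invariant means and related sets. Kalenda, Pfitzner, and Spurný [14] proved the analogue of (1.1) for the weak-$\star$ cluster points of a bounded sequence in the predual. Finally, Borwein and Fabian [2] showed that Gâteaux and Fréchet differentiability agree for continuous, weak-$\star$ lower semicontinuous convex functions on $\ell^\infty$.

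We borrow the use of the topological zero–one law from [4]. What is new, to our knowledge, is a relocation theorem for arbitrary Souslin systems of inequalities which preserves both the regular part and the singular mass exactly, together with its consequences for (P).

Section 2 collects notation. Section 3 contains the relocation theorem and can be read without reference to (P). Regularity is treated in Section 4, qualification conditions and stability in Section 5, and Section 6 concludes.

## 2. Notation

The closed unit ball of $X$ is $B_X$, and $\operatorname{cl}$ denotes the norm closure. For $y\in K$, we use the radial cone $\mathcal R_K(y):=\operatorname{cone}(K-y)$, the tangent cone $\mathcal T_K(y):=\operatorname{cl}\mathcal R_K(y)$, and its polar $\mathcal N_K(y)$. For $y\notin K$, we set $\mathcal N_K(y):=\emptyset$. The kernel of $\bar\lambda$ is $\bar\lambda^\perp$. The set $K$ is *polyhedric* w.r.t. $(\bar y,\bar\lambda)$ if $\mathcal R_K(\bar y)\cap\bar\lambda^\perp$ is dense in $\mathcal T_K(\bar y)\cap\bar\lambda^\perp$.

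We put $Q:=(K-\bar y)\cap B_Y$ and $h_Q(\lambda):=\sup_{y\in Q}\langle\lambda,y\rangle$, so that $\mathcal N_K(\bar y)=\{h_Q\le0\}$. Likewise, $h_C(y):=\sup_{\lambda\in C}\langle\lambda,y\rangle$ for $C\subset Y^\star$ and $y\in Y$. By [22, Theorem 2.1] and its proof, (RZKCQ) holds if and only if $0$ is an interior point of $\operatorname{cl}(AB_X-Q)$. By separation, this is equivalent to
$$\exists\rho>0\ \ \forall\lambda\in Y^\star\colon\quad\rho\|\lambda\|\le\|A^\star\lambda\|+h_Q(\lambda).\tag{2.1}$$

Unless stated otherwise, $Y=L^\infty(\Omega)$ for a $\sigma$-finite measure space $\Omega$ such that $L^1:=L^1(\Omega)$ is separable. This includes $\ell^\infty$ and, through disjoint unions, finite products of such spaces. A *box* is a set $\{y\in Y\mid\psi_1\le y\le\psi_2\text{ a.e.}\}$ with measurable, extended real-valued bounds.

The variation $|\lambda|(E):=\sup_{y\in B_Y}\langle\lambda,\chi_Ey\rangle$ of $\lambda\in Y^\star$ is finitely additive in the measurable set $E$. We say that $\lambda$ is *concentrated on* $E$ if $|\lambda|(\Omega\setminus E)=0$. Two functionals are *disjoint* if they are concentrated on disjoint sets. In that case, their distance is the sum of their norms. A functional $\sigma$ is *singular* if $\Omega$ has a countable measurable partition into sets $D_k$ with $|\sigma|(D_k)=0$. By the Yosida–Hewitt theorem [21], each $\lambda\in Y^\star$ has a unique decomposition $\lambda=\lambda_r+\lambda_s$ with $\lambda_r\in L^1$ and $\lambda_s$ singular, and $|\lambda|=|\lambda_r|+|\lambda_s|$. We write
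$$\operatorname{sing}C:=\sup_{\lambda\in C}\|\lambda_s\|,\qquad\operatorname{sing}\emptyset:=0.$$

A subset of a Hausdorff space is *Souslin* if it is a continuous image of a Polish space. For subsets of $Y$ or $Y\times\mathbb R$, this term always refers to the weak-$\star$ topology of $Y$. Souslin sets are stable under countable unions, intersections, and products, and under images and preimages by Borel maps between Souslin spaces. Borel subsets of Souslin spaces are Souslin. For these facts, see [1, Sections 6.6 and 6.7]. Closed balls of $Y$ are weak-$\star$ compact and metrizable, so they and $Y$ itself are Souslin. If $S$ is Souslin, then so are the convex cone generated by $S$ and the closure $\operatorname{cl}S=\bigcap_n(S+\frac1nB)$, where $B$ is the closed unit ball.

We identify the power set of $\mathbb N$ with the Cantor space $2^{\mathbb N}$. Its Souslin subsets have the Baire property [15, Theorem 21.6]. The *zero–one law* states that a subset of $2^{\mathbb N}$ which has the Baire property and is invariant under finite changes is meager or comeager [15, Theorem 8.47].

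Our assumption on the data is the following:
$$K\quad\text{and}\quad\{(Ad,f'(\bar x)d)\mid d\in B_X\}\quad\text{are Souslin sets.}\tag{S}$$

**Remark 2.1.** The first part of (S) holds for all weak-$\star$ Borel sets. These include boxes and asymptotic constraints such as $\limsup_ny_n\le0$ in $\ell^\infty$. The second part holds for arbitrary $f$ and $g$ if $X$ is separable. It also holds if $X$ is the dual of a separable space and $A$ and $f'(\bar x)$ are Borel maps for the weak-$\star$ topologies. Finite products of these situations, with the maximum norm, are covered because sums of Souslin sets are Souslin.

## 3. Relocating singular parts

We call $C\subset Y^\star$ *Souslin-defined* if there is a Souslin set $S\subset Y\times\mathbb R$ with
$$C=\{\lambda\in Y^\star\mid\langle\lambda,y\rangle\le r\text{ for all }(y,r)\in S\}.\tag{3.1}$$
Such sets are convex and weak-$\star$ closed. The class contains the closed balls around $0$, and it is stable under countable intersections and under translations by elements of $L^1$.

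**Lemma 3.1.** *If $C$ is nonempty and Souslin-defined, then the epigraph of $h_C$ is Souslin.*

*Proof.* Take $S$ as in (3.1), and let $D$ be the closure of the convex cone generated by $S\cup\{(0,1)\}$. Then $D$ is Souslin and $D\subset\operatorname{epi}h_C$. We prove equality.

Let $(y_0,r_0)\notin D$. Separation gives $(\mu,\alpha)\in Y^\star\times\mathbb R$ with $\langle\mu,y\rangle\le\alpha r$ on $D$ and $\langle\mu,y_0\rangle>\alpha r_0$. Since $(0,1)\in D$, we have $\alpha\ge0$. Fix $\lambda_0\in C$. For $t>0$, the functional $\lambda_t:=(\lambda_0+t\mu)/(1+t\alpha)$ belongs to $C$, and $\langle\lambda_t,y_0\rangle>r_0$ for large $t$. Hence $(y_0,r_0)\notin\operatorname{epi}h_C$. ∎

**Theorem 3.2.**

(i) *For $n\in\mathbb N$, let $C_n$ be Souslin-defined and $\lambda^n\in C_n$. Then there are a measurable partition $(G_n)$ of $\Omega$ and elements $\mu^n\in C_n$ such that*
$$\mu^n_r=\lambda^n_r,\qquad\|\mu^n_s\|=\|\lambda^n_s\|,\qquad\mu^n_s\text{ is concentrated on }G_n.$$

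(ii) *Let $C$ be Souslin-defined and $\lambda\in C$ with $\lambda_s\ne0$. Then $C$ contains $2^{\mathfrak c}$ elements with regular part $\lambda_r$ whose singular parts are pairwise disjoint and have norm $\|\lambda_s\|$.*

*Proof.* *Step 1: a common partition.* Let $\pi$ be a probability measure equivalent to the measure of $\Omega$. By singularity, $\lambda^n_s$ is concentrated on sets $E_{n,k}$ with $\pi(E_{n,k})\le2^{-n-k}$. The sets $F_k:=\Omega\setminus\bigcup_nE_{n,k}$ cover $\Omega$ up to a null set. Making them disjoint and adding this null set to one of them, we obtain a partition $(D_k)$ of $\Omega$ with $|\lambda^n_s|(D_k)=0$ for all $n$ and $k$. For $M\subset\mathbb N$, write $D_M:=\bigcup_{k\in M}D_k$.

*Step 2: a compact set of candidates.* We fix $n$ and drop it from the notation. Put $d:=\|\lambda_s\|$, and choose $y_j\in B_Y$ with $\langle\lambda_s,y_j\rangle\ge d-1/j$. Define
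$$P:=\bigl\{\sigma\in C-\lambda_r\ \big|\ \|\sigma\|\le d,\ \ |\sigma|(D_k)=0\ \ \forall k,\ \ \langle\sigma,y_j\rangle\ge d-1/j\ \ \forall j\bigr\}.$$
The condition $|\sigma|(D_k)=0$ says that $\sigma$ vanishes on the weak-$\star$ closed subspace $\chi_{D_k}Y$. Thus $P$ is Souslin-defined and weak-$\star$ compact. It contains $\lambda_s$, and all its elements are singular with norm $d$.

Let $\sigma\in P$ and let $E$ be measurable. The number $|\sigma|(E)-\langle\sigma,\chi_Ey_j\rangle$ and the corresponding number for $\Omega\setminus E$ are nonnegative, and their sum is $d-\langle\sigma,y_j\rangle$. Therefore
$$0\le|\sigma|(E)-\langle\sigma,\chi_Ey_j\rangle\le1/j.\tag{3.2}$$
So $\sigma\mapsto|\sigma|(E)$ is weak-$\star$ continuous on $P$, being a uniform limit of continuous functions. Moreover,
$$\varphi(M):=\max_{\sigma\in P}|\sigma|(D_M)=\lim_{j\to\infty}h_P(\chi_{D_M}y_j).$$
By dominated convergence, $M\mapsto\chi_{D_M}y_j$ is continuous from $2^{\mathbb N}$ to $Y$ with the weak-$\star$ topology. By Lemma 3.1, the functions $M\mapsto h_P(\chi_{D_M}y_j)$ have Souslin sublevel sets. Hence they, and their limit $\varphi$, are measurable for the $\sigma$-algebra of sets with the Baire property.

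*Step 3: $\varphi=d$ on a comeager set.* Since $\varphi\le d$, it suffices to show that
$$\mathcal H_p:=\{M\mid\varphi(M)<d-d/p\}$$
is meager for every integer $p\ge2$. Suppose it is not. The function $\varphi$ is invariant under finite changes of $M$, because $|\sigma|(D_k)=0$ on $P$. By the zero–one law, $\mathcal H_p$ is comeager.

For $i=1,\dots,p$, the map $c\mapsto\{k\mid c_k\ne i\}$ from $\{1,\dots,p\}^{\mathbb N}$ to $2^{\mathbb N}$ is continuous and open. So the preimage of $\mathcal H_p$ under each of these maps is comeager. A point common to all $p$ preimages gives a partition $M_1,\dots,M_p$ of $\mathbb N$ with $\mathbb N\setminus M_i\in\mathcal H_p$ for all $i$. Finite additivity and $\lambda_s\in P$ now yield the contradiction
$$(p-1)d=\sum_{i=1}^p|\lambda_s|(D_{\mathbb N\setminus M_i})<p\,(d-d/p)=(p-1)d.$$

*Step 4: proof of (i).* We restore the index $n$. The maps $c\mapsto\{k\mid c_k=n\}$ from $\mathbb N^{\mathbb N}$ to $2^{\mathbb N}$ are also continuous and open. By Step 3 and Baire's theorem, there is a partition $(M_n)$ of $\mathbb N$ with $\varphi_n(M_n)=d_n$ for every $n$. Put $G_n:=D_{M_n}$, and let $\sigma^n\in P_n$ attain the maximum defining $\varphi_n(M_n)$. Then $\sigma^n$ is concentrated on $G_n$, and $\mu^n:=\lambda^n_r+\sigma^n$ has the required properties.

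*Step 5: proof of (ii).* Apply the above with $C_n=C$, $\lambda^n=\lambda$, and the same set $P$ for all $n$. For an ultrafilter $\mathcal U$ on $\mathbb N$, let $\sigma^{\mathcal U}\in P$ be the weak-$\star$ limit of $(\sigma^n)$ along $\mathcal U$. The continuity obtained from (3.2) gives
$$|\sigma^{\mathcal U}|\Bigl(\bigcup_{n\in J}G_n\Bigr)=d\qquad\text{for all }J\in\mathcal U.$$
Distinct ultrafilters contain disjoint sets, so the functionals $\sigma^{\mathcal U}$ are pairwise disjoint. They are distinct because $d>0$. There are $2^{\mathfrak c}$ ultrafilters on $\mathbb N$ [13, Theorem 7.6], and $\lambda_r+\sigma^{\mathcal U}\in C$ for each of them. ∎

Singular mass can disappear along a weak-$\star$ convergent net. The next result shows that it cannot disappear along a decreasing sequence of Souslin-defined sets.

**Theorem 3.3.** *Let $C_1\supset C_2\supset\cdots$ be nonempty, bounded, and Souslin-defined, and put $C:=\bigcap_nC_n$. Then $\operatorname{sing}C_n\to\operatorname{sing}C$.*

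*If $C=\{\bar\lambda\}$, then $\bar\lambda\in L^1$, and every sequence $\lambda^n\in C_n$ satisfies $\|\lambda^n_s\|\to0$ and $\lambda^n_r\rightharpoonup\bar\lambda$ weakly in $L^1$.*

*Proof.* The limit $d:=\lim_n\operatorname{sing}C_n$ exists and is at least $\operatorname{sing}C$. Let $\varepsilon>0$. Theorem 3.2(i) provides a partition $(G_n)$ and $\mu^n\in C_n$ with
$$|\mu^n|(G_n)\ge|\mu^n_s|(G_n)>d-\varepsilon.$$
Gluing functions along the partition, we find $y\in B_Y$ with $\langle\mu^n,\chi_{G_n}y\rangle>d-\varepsilon$ for all $n$.

The measures $|\mu^n|$ are uniformly bounded and the sets $G_n$ are disjoint. In this situation, Rosenthal's lemma [7, Lemma I.4.1] gives an infinite set $J\subset\mathbb N$ with
$$|\mu^n|\Bigl(\bigcup_{k\in J\setminus\{n\}}G_k\Bigr)<\varepsilon\qquad\text{for all }n\in J.$$
Put $H_k:=\bigcup\{G_n\mid n\in J,\ n\ge k\}$. Then $\langle\mu^n,\chi_{H_k}y\rangle>d-2\varepsilon$ whenever $n\in J$ and $n\ge k$. A weak-$\star$ cluster point $\lambda$ of $(\mu^n)_{n\in J}$ lies in $C$ and satisfies $\langle\lambda,\chi_{H_k}y\rangle\ge d-2\varepsilon$ for all $k$. Since $H_k\downarrow\emptyset$, we have $\langle\lambda_r,\chi_{H_k}y\rangle\to0$. Hence $\|\lambda_s\|\ge d-2\varepsilon$, which proves the first claim.

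If $C=\{\bar\lambda\}$, then $\bar\lambda\in L^1$ by Theorem 3.2(ii), and so $\|\lambda^n_s\|\le\operatorname{sing}C_n\to0$. By compactness, $\lambda^n\to\bar\lambda$ weak-$\star$ in $Y^\star$. Thus $\langle\lambda^n_r,y\rangle\to\langle\bar\lambda,y\rangle$ for all $y\in Y$. ∎

## 4. Uniqueness and regularity of Lagrange multipliers

Under (S), the sets of approximate multipliers
$$\Lambda_\eta:=\{\lambda\in Y^\star\mid\|f'(\bar x)+A^\star\lambda\|\le\eta,\ h_Q(\lambda)\le\eta\},\qquad\eta\ge0,\tag{4.1}$$
are Souslin-defined. Indeed, in (3.1) one can take
$$S=\{(Ad,\eta-f'(\bar x)d)\mid d\in B_X\}\cup(Q\times\{\eta\}).$$
Note that $\Lambda_0=\Lambda$.

**Theorem 4.1.** *Assume (S). Let $\lambda\in\Lambda$ with $\lambda_s\ne0$, and let $V\subset Y$ be a separable subspace. Then there are $2^{\mathfrak c}$ multipliers which have regular part $\lambda_r$, agree with $\lambda$ on $V$, and whose singular parts are pairwise disjoint with norm $\|\lambda_s\|$.*

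*Proof.* Let $(v_k)$ be dense in $V$. The set $\{\mu\in\Lambda\mid\langle\mu,v_k\rangle=\langle\lambda,v_k\rangle\ \forall k\}$ is Souslin-defined and contains $\lambda$. Apply Theorem 3.2(ii). ∎

For $\Omega=[0,1]$, one may take $V=C([0,1])$. All these multipliers then induce the same Radon measure.

**Corollary 4.2.** *Assume (S). Then (1.1) holds, and the following are equivalent:*

(i) *$\Lambda\subset L^1$;*

(ii) *$\Lambda$ is separable in norm;*

(iii) *some countable subset of $Y$ separates the points of $\Lambda$;*

(iv) *$\Lambda$ has fewer than $2^{\mathfrak c}$ elements.*

*In particular, a unique multiplier belongs to $L^1$.*

*Proof.* Any two of the multipliers in Theorem 4.1 have distance $2\|\lambda_s\|$, which gives (1.1). Since $L^1$ is separable, (i) implies (ii) and (iii). Each of these bounds the cardinality of $\Lambda$ by $\mathfrak c$. Finally, (iv) implies (i) by Theorem 4.1. ∎

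Thus each of the four conditions from [16] is also a regularity condition. For regularity alone, (dRZKC) is needed only up to a separable subspace. In particular, compact parts of $A$ can be ignored.

**Corollary 4.3.** *Assume (S), and let $\bar\lambda\in\Lambda$ satisfy*
$$Y=\operatorname{cl}\bigl(AX-\mathcal T_K(\bar y)\cap\bar\lambda^\perp+V\bigr)$$
*for some separable subspace $V\subset Y$. Then $\bar\lambda\in L^1$.*

*Proof.* Let $\lambda\in\Lambda$ agree with $\bar\lambda$ on $V$. Then $\lambda-\bar\lambda$ vanishes on $AX+V$ and is nonpositive on $\mathcal T_K(\bar y)\cap\bar\lambda^\perp$. It is therefore nonnegative on a dense set, so $\lambda=\bar\lambda$. Theorem 4.1 gives $\bar\lambda_s=0$. ∎

The next example shows that (1.1) is sharp and that (S) cannot be omitted.

**Example 4.4.** Let $X=\mathbb R$, $Y=L^\infty(0,1)$, $f(x)=-x$, and $\bar x=0$.

(a) Take $g(x)(t)=x-t$ and $K=\{y\le0\}$. Then (S) holds, and
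$$\Lambda=\{\lambda\ge0\mid\langle\lambda,\mathbf 1\rangle=1,\ \langle\lambda,\bar y\rangle=0\}.$$
This set is nonempty by Slater's condition. Each of its elements has norm one and is concentrated on $(0,\varepsilon)$ for every $\varepsilon>0$, hence is singular. Since $\operatorname{diam}\Lambda\le2$, equality holds in (1.1).

(b) Fix a singular $\sigma$ with $\langle\sigma,\mathbf 1\rangle=1$. Take $g(x)=x\mathbf 1$ and $K=\{y\mid\langle\sigma,y\rangle\le0\}$. Then $\Lambda=\{\sigma\}$, and even (sRZKC) holds.

Part of the theory extends beyond $L^\infty$. A Banach space $Z$ is *L-embedded* if $Z^{\star\star}=Z\oplus_1Z_s$ for some subspace $Z_s$. Preduals of von Neumann algebras are examples, so the next result covers operator inequality constraints on separable Hilbert spaces. Note that (S), Lemma 3.1, and the discussion of (4.1) only use that $Y$ has a separable predual.

**Theorem 4.5.** *Let $Y=Z^\star$ with $Z$ separable and L-embedded, and assume (S). Then $\operatorname{dist}(\lambda,Z)\le\frac12\operatorname{diam}\Lambda$ for all $\lambda\in\Lambda$. Moreover, either $\Lambda\subset Z$ or $\Lambda$ has at least $2^{\mathfrak c}$ elements.*

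*Proof.* Let $\lambda\in\Lambda$ with $d:=\operatorname{dist}(\lambda,Z)>0$, and let $\varepsilon\in(0,1)$. Pfitzner [18, proof of Theorem 3 in the arXiv version] constructs $y_j\in Y$ with the following two properties. First, $\|\sum_jt_jy_j\|\le(1+\varepsilon)\max_j|t_j|$ for all finitely supported $t$. Hence the weak-$\star$ sums $Tt:=\sum_jt_jy_j$ define a weak-$\star$ continuous operator $T\colon\ell^\infty\to Y$ with $\|T\|\le1+\varepsilon$. Second,
$$\langle\lambda,T\mathbf 1\rangle-\sum_j\langle\lambda,y_j\rangle>(1-\varepsilon)d.$$
The left-hand side equals $\langle(T^\star\lambda)_s,\mathbf 1\rangle$, so $\|(T^\star\lambda)_s\|>(1-\varepsilon)d$.

Put $C:=\Lambda\cap\|\lambda\|B_{Y^\star}$. The set $T^\star C\subset(\ell^\infty)^\star$ is convex and weak-$\star$ compact, with support function $h_C\circ T$. It therefore has the form (3.1) with $S=\operatorname{epi}(h_C\circ T)$, which is Souslin by Lemma 3.1. By Theorem 3.2(ii), $T^\star C$ contains $2^{\mathfrak c}$ points at mutual distance at least $2(1-\varepsilon)d$. Hence $\Lambda$ contains $2^{\mathfrak c}$ points at mutual distance at least $2d(1-\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

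Some hypothesis on the predual is needed.

**Example 4.6.** Let $X=\mathbb R$, $Y=\ell^1=c_0^\star$, $f(x)=-x$, $g(x)=xe_1$, $\bar x=0$, and
$$K=\{y\mid y_1+\dots+y_n\le1/n\ \ \forall n\}.$$
The set $K$ is weak-$\star$ closed and contained in $\{\sum_ky_k\le0\}$. If $\sum_ky_k<0$, then only finitely many partial sums are positive, so $y\in\mathcal R_K(0)$. Hence $\mathcal N_K(0)=\mathbb R_+\mathbf 1$ and $\Lambda=\{\mathbf 1\}$. The multiplier is unique but does not belong to $c_0$.

## 5. Qualification conditions and stability of Lagrange multipliers

We first show that, in two situations, the radial cone in (RZKCQ) can be replaced by the tangent cone.

**Theorem 5.1.** *Assume (S). Then (RZKCQ) holds in each of the following cases:*

(i) *$Y=\ell^\infty$ and $Y=\operatorname{cl}(AX-\mathcal T_K(\bar y))$;*

(ii) *$K$ is a box and $Y=AX-\mathcal T_K(\bar y)$.*

*Proof.* In both cases, $\ker A^\star\cap\mathcal N_K(\bar y)=\{0\}$. Hence the Souslin-defined sets
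$$C_n:=\{\mu\in B_{Y^\star}\mid\|A^\star\mu\|\le1/n,\ h_Q(\mu)\le1/n\}$$
decrease to $\{0\}$. Suppose that (RZKCQ) fails. By (2.1), each $C_n$ contains some $\mu^n$ of norm one. Theorem 3.3 gives $\|\mu^n_s\|\to0$, and the functions $a_n:=\mu^n_r$ satisfy
$$a_n\rightharpoonup0\text{ in }L^1,\qquad\|a_n\|\to1,\qquad\|A^\star a_n\|+h_Q(a_n)\to0.\tag{5.1}$$
In case (i), this is impossible, since weakly null sequences in $\ell^1$ are norm null by Schur's theorem.

In case (ii), we have $Q=\{y\mid-\alpha\le y\le\beta\}$ with measurable $\alpha,\beta\colon\Omega\to[0,1]$. Thus
$$h_Q(a)=\int_\Omega(\beta a^++\alpha a^-)\qquad\text{for }a\in L^1.$$
Put $b_n:=\chi_{\{\beta>0\}}a_n^+-\chi_{\{\alpha>0\}}a_n^-$ and $E_k:=\{0<\alpha<1/k\}\cup\{0<\beta<1/k\}$. Then
$$\|b_n\|\le k\,h_Q(a_n)+\int_{E_k}|a_n|.$$
Since $E_k\downarrow\emptyset$ and $(a_n)$ is relatively weakly compact, the last integral tends to zero as $k\to\infty$, uniformly in $n$, by the Dunford–Pettis criterion [9, IV.8.9 and IV.8.10]. Together with (5.1), this gives $\|b_n\|\to0$.

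By construction, $h_Q(a_n-b_n)=0$, that is, $a_n-b_n\in\mathcal N_K(\bar y)$. According to [16, Theorem 3.1], the equality $Y=AX-\mathcal T_K(\bar y)$ yields $\rho>0$ with $\rho\|\mu\|\le\|A^\star\mu\|$ on $\mathcal N_K(\bar y)$. Hence
$$\rho\|a_n-b_n\|\le\|A^\star(a_n-b_n)\|\to0,$$
which contradicts $\|a_n\|\to1$. ∎

**Corollary 5.2.** *Assume (S), and let $\bar\lambda\in\Lambda$.*

(i) *If $Y=\ell^\infty$, then (dRZKC) and (tRZKC) are equivalent. If, in addition, $K$ is polyhedric w.r.t. $(\bar y,\bar\lambda)$ or a box, both are equivalent to (sRZKC).*

(ii) *If $K$ is a box, then (tRZKC) and (sRZKC) are equivalent.*

*Proof.* Clearly (sRZKC) implies (tRZKC), which implies (dRZKC). For the converse statements, we may assume (dRZKC). Then $\bar\lambda\in L^1$ by Corollary 4.3, so $\bar\lambda^\perp$ is weak-$\star$ closed. Consequently, the closed convex sets
$$K_1:=\bar y+\mathcal T_K(\bar y)\cap\bar\lambda^\perp,\qquad K_2:=K\cap(\bar y+\bar\lambda^\perp)$$
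are Souslin. Condition (RZKCQ) for $K_1$ is (tRZKC), and (RZKCQ) for $K_2$ is (sRZKC). Polyhedricity means $\mathcal T_{K_2}(\bar y)=\mathcal T_K(\bar y)\cap\bar\lambda^\perp$. All claims therefore follow by applying Theorem 5.1 to $K_1$ and $K_2$, once we show that for a box $K$, the set $K_2$ is a box and polyhedricity holds.

Let $K$ be a box and $y\in K$. Then $\bar y+\chi_E(y-\bar y)\in K$ for all measurable $E$, so $\bar\lambda\cdot(y-\bar y)\le0$ a.e. Thus $K_2=\{y\in K\mid y=\bar y\text{ a.e. on }\{\bar\lambda\ne0\}\}$ is a box. Likewise, each $v\in\mathcal T_K(\bar y)\cap\bar\lambda^\perp$ vanishes a.e. on $\{\bar\lambda\ne0\}$. If $v_n\in\mathcal R_K(\bar y)$ converge to $v$, then so do the elements $\chi_{\{\bar\lambda=0\}}v_n$ of $\mathcal R_K(\bar y)\cap\bar\lambda^\perp$. ∎

Since (sRZKC) implies (IC), see [16, Section 1], condition (tRZKC) yields Lipschitz stability of the multiplier for boxes in $L^\infty$. By [16, Examples 4.2 and 5.3], this is false in $L^2$ and in $C([-1,1])$.

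Next, we show that small perturbations cannot create a large singular part.

**Theorem 5.3.** *Assume (S), (RZKCQ), and $\Lambda\ne\emptyset$. Then*
$$\limsup_{(\xi,\upsilon)\to(0,0)}\operatorname{sing}\Upsilon(\xi,\upsilon)\le\operatorname{sing}\Lambda.$$
*If $\Lambda=\{\bar\lambda\}$ and $\lambda^n\in\Upsilon(\xi_n,\upsilon_n)$ with $(\xi_n,\upsilon_n)\to(0,0)$, then $\|\lambda^n_s\|\to0$ and $\lambda^n_r\rightharpoonup\bar\lambda$ in $L^1$.*

*Proof.* Let $\lambda\in\Upsilon(\xi,\upsilon)$. For $q\in Q$, we have $\langle\lambda,q-\upsilon\rangle\le0$, so $h_Q(\lambda)\le\|\lambda\|\|\upsilon\|$. By (2.1),
$$\rho\|\lambda\|\le\|f'(\bar x)\|+\|\xi\|+\|\lambda\|\|\upsilon\|.$$
For $\|\xi\|\le1$ and $\|\upsilon\|\le\rho/2$, this gives $\|\lambda\|\le R:=2(\|f'(\bar x)\|+1)/\rho$. Hence, for each $k$, the set $C_k:=\Lambda_{1/k}\cap RB_{Y^\star}$ contains $\Upsilon(\xi,\upsilon)$ for all sufficiently small $(\xi,\upsilon)$. These sets are Souslin-defined and decrease to $\Lambda$, so Theorem 3.3 gives the first claim.

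For the second claim, choose nondecreasing indices $k_n\to\infty$ with $\lambda^n\in C_{k_n}$ for all large $n$, and apply Theorem 3.3 to $(C_{k_n})$. ∎

**Corollary 5.4.** *Let $Y=\ell^\infty$, assume (S), and let $\bar\lambda\in\Lambda$.*

(i) *The set $\Lambda$ is bounded if and only if (RZKCQ) holds.*

(ii) *We have $\Lambda=\{\bar\lambda\}$ if and only if $\|\lambda^n-\bar\lambda\|\to0$ whenever $\lambda^n\in\Upsilon(\xi_n,\upsilon_n)$ and $(\xi_n,\upsilon_n)\to(0,0)$.*

*Proof.* (i) Estimate (2.1) gives boundedness. Conversely, $\Lambda$ contains $\bar\lambda+(\ker A^\star\cap\mathcal N_K(\bar y))$. If $\Lambda$ is bounded, this cone is trivial. Then $AX-\mathcal T_K(\bar y)$ is dense by separation, and Theorem 5.1(i) applies.

(ii) Uniqueness gives (RZKCQ) by (i). Theorem 5.3 and Schur's theorem then give norm convergence. The converse follows by considering constant sequences. ∎

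The remaining examples show that the statements for $\ell^\infty$ do not extend to $L^\infty(0,1)$, and that uniqueness provides no rate of convergence. We denote the Rademacher functions by $r_n$.

**Example 5.5.** Let $Y=L^\infty(0,1)$, and define $\Phi\colon Y\to\ell^2$ by $(\Phi y)_n:=\int_0^1yr_n$. This operator is surjective, because it is the adjoint of an operator $\ell^2\to L^1$ which is bounded below by Khintchine's inequality. The set
$$K_0:=\{y\mid|(\Phi y)_n|\le1/n\ \ \forall n\}$$
is weak-$\star$ closed. Its radial cone at $0$ is $X_0:=\Phi^{-1}\{a\mid\sup_nn|a_n|<\infty\}$. By the open mapping theorem, $X_0$ is a proper dense subspace of $Y$.

(a) Take $X=\mathbb R$, $f=0$, $g=0$, and $K=K_0$. Then (S) and (tRZKC) hold and $\Lambda=\{0\}$, but (RZKCQ) fails. So "box" cannot be replaced by "weak-$\star$ closed" in Theorem 5.1(ii). Since $L^\infty(0,1)$ and $\ell^\infty$ are isomorphic [17], transporting the example shows that Theorem 5.1(i) fails without (S).

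(b) Take the Banach space $X=X_0$ with unit ball $K_0\cap B_Y$. Let $g$ be the inclusion, $f=0$, and $K=\{0\}$. Then $K$ is a box and (S) and (dRZKC) hold, but (tRZKC) fails.

**Example 5.6.** Let $W$ be an injective bounded operator on $L^1(\Omega_0)$, where $\Omega_0$ is $(0,1)$ or $\mathbb N$, and let $w\in L^1(\Omega_0)$ be positive. Consider $X=Y=L^\infty(\Omega_0)^2$, $\bar x=0$, and
$$f(u,v)=-2\langle w,u\rangle,\qquad g(u,v)=(u+W^\star v,\ u-W^\star v),\qquad K=\{y\le0\}.$$
Condition (S) holds, and Slater's condition gives (RZKCQ). A multiplier satisfies $\lambda_1,\lambda_2\ge0$ and $\lambda_1+\lambda_2=2w$, so it is integrable. The remaining equation then reads $W(\lambda_1-\lambda_2)=0$. Hence $\Lambda=\{(w,w)\}$. For $|z|\le w$, we have
$$(w+z,\ w-z)\in\Upsilon\bigl((0,2Wz),0\bigr).$$

(a) Let $\Omega_0=(0,1)$, $w=\mathbf 1$, $(Wz)(t)=\int_t^1z$, and $z_n=\delta r_n$ with $\delta\in(0,1]$. Then $Wz_n\to0$ while $\|z_n\|=\delta$. So the weak convergence in Theorem 5.3 need not be strong, and (IC) fails.

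(b) Let $\Omega_0=\mathbb N$, $w=(2^{-n})_n$, $W=\operatorname{diag}(\delta_n)$ with $0<\delta_n\to0$, and $z_n=2^{-n}e_n$. Then $\|Wz_n\|=\delta_n\|z_n\|$. So (IC) fails, and the convergence in Corollary 5.4(ii) can be arbitrarily slow.

Table 1 collects these findings.

| Implication under (S) | $\ell^\infty$ | $L^\infty(0,1)$ |
|---|---|---|
| uniqueness $\Rightarrow$ regularity | yes | yes |
| uniqueness $\Rightarrow$ (RZKCQ) | yes | no, Example 5.5(a) |
| uniqueness and (RZKCQ) $\Rightarrow$ norm stability | yes | no, Example 5.6(a) |
| uniqueness and (RZKCQ) $\Rightarrow$ (IC) | no, Example 5.6(b) | no, Example 5.6(a) |
| (tRZKC) $\Rightarrow$ (sRZKC) for boxes | yes | yes |
| (dRZKC) $\Rightarrow$ (sRZKC) for boxes | yes | no, Example 5.5(b) |

*Table 1. Positive entries follow from Corollaries 4.2, 5.2, and 5.4.*

## 6. Conclusions

For constraints in $L^\infty$ with Souslin data, a multiplier with a nonzero singular part is never unique. Either all multipliers are integrable, or there are at least $2^{\mathfrak c}$ of them, and the diameter of $\Lambda$ controls every singular part. The underlying relocation theorem also shows that singular mass survives the passage from approximate to exact multipliers. This restores several finite-dimensional equivalences between qualification conditions, both in $\ell^\infty$ and for boxes in $L^\infty$.

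Theorem 4.5 carries the diameter estimate over to duals of separable L-embedded spaces. We do not know whether the regular part can be kept fixed in that generality, or whether Theorem 3.3 extends to it. The latter would be relevant to the stability of infinite-dimensional semidefinite programs.
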